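# Mesoscopic and Microscopic (Non-)Universality of Random Matrices with a Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted trace ensemble with monomial potential fixes a Schatten norm of an $n\times n$ matrix. We ask how much of the sine-law survives when an arbitrary invariant norm, possibly depending on $n$, is fixed instead. We construct norms that suppress the Gaussian fluctuations in a prescribed bulk window of $k\gg\log n$ consecutive eigenvalues, and norms that do so in all bulk windows at once when $k\gg\sqrt{n\log n}$. These scales are optimal up to powers of $\log\log n$ and $\log n$, respectively. On shorter windows every fixed-norm ensemble and every invariant log-concave ensemble has asymptotically the spacings of the Gaussian ensemble: at every bulk label in the first case, and at all but $o(n)$ labels in the second. No average over labels is taken. Finally, a convex constraint can produce finite-size corrections of order $(\log n)^{-1-o(1)}$ in a single gap ratio.

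## 1 Introduction

A global constraint on a random matrix changes correlations at large distances, and it is expected to leave those at short distances alone. The standard example is the restricted trace ensemble $\delta(A^2-\frac1n\mathrm{Tr}\,V(M))$. Akemann and Vernizzi [1] showed that its two-point resolvent is non-universal in the macroscopic limit. For $V(M)=M^{2p}$ they recovered the sine-law in the microscopic limit, using the homogeneity of the constraint, which fixes a Schatten norm. This raises two questions. Does the sine-law survive when any invariant norm is fixed? And down to which scale can such a constraint push the non-universal behavior?

Earlier work treats smooth or explicit weights. Bulk universality is known for quadratic constraints [2,3], for regular single-trace potentials [4] and for smooth pair interactions [6]. Erdős and Yau [5] proved it for individual gaps, with a polynomial rate, for regular one-cut potentials. For $\exp[-n\mathrm{Tr}|M|^p]$ the sine-law at the origin holds when $p\ge1$ and fails when $p<1$ [7]. Local laws and central limit theorems for these weights with $p\ge2$ are applied to Schatten balls in [8]. The limiting process has recently been characterized by its loop and DLR equations [9,10]. A general invariant norm, however, need not be smooth or depend on few traces, and it need not lead to any limiting spectral density.

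Let $M$ be real symmetric, Hermitian or quaternion self-dual ($\beta=1,2,4$), with eigenvalues $x_1<\dots<x_n$. Invariant means invariant under conjugation. A *gauge* $\|M\|$ is a convex, positively homogeneous function of degree one that is positive for $M\ne0$. An invariant gauge defines three ensembles,
$$\mathcal P_\delta\sim\delta(1-\|M\|),\qquad \mathcal P_\theta\sim\theta(1-\|M\|),\qquad \mathcal P\sim e^{-\|M\|}. \tag{1.1}$$
In all three, $M/\|M\|$ has the law $\mathcal P_\delta$. By a *convex ensemble* we mean either such a $\mathcal P_\delta$ or any invariant log-concave probability density. This includes the bounded trace ensemble of every convex confining potential.

We compare with the eigenvalues $y_{-n}<\dots<y_n$ of the Gaussian ensemble of size $2n+1$ and the same $\beta$. Put $m(i)=\min(i-1,n-i)$, and for $k\le m(i)$ define
$$\mathcal D_k(i)^2=\inf\ \mathbb E\sum_{-k\le j<l\le k}\log^2\frac{\sigma\,(x_{i+l}-x_{i+j})}{y_l-y_j}. \tag{1.2}$$
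The infimum is over all couplings and all constants $\sigma>0$. For fixed $k$, $\mathcal D_k(i)\to0$ gives the sine-law for the spacings at the label $i$, in the sense of [5,11]. The sum is not normalized, so for growing $k$ it also detects mesoscopic fluctuations.

To exhibit these, take three adjacent blocks of $\ell$ labels, with eigenvalue sums $S_1,S_2,S_3$, and set
$$Z=\frac{S_2-S_1}{S_3-S_1}\in(0,1).$$
This ratio is unchanged by shifts and dilations of the spectrum, even random ones. Write sd for standard deviation. In the Gaussian ensemble, for blocks inside $[-k,k]$ with $\ell\ge k/5$ and $2k\le n$, Appendix A gives
$$\mathrm{sd}\,Z\ge c/k. \tag{1.3}$$
Throughout, $c,C,c_0,\alpha,L_0$ denote positive absolute constants.

**Theorem 1.** *Let $J_1,\dots,J_q$ be intervals of $k$ labels each, on which $m(i)\ge2k$, and let $1\le q\le c_0k/\log n$. Form $Z_w$ from the first three blocks of length $\lfloor k/3\rfloor$ in $J_w$. There is an invariant norm for which all three ensembles (1.1) satisfy*
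$$\mathrm{sd}\,Z_w\le \frac{Cq\log n}{k^2}\quad\text{for all }w,\qquad\quad \mathcal D_k(i)\ge c\quad\text{for all }i\in J_1\cup\dots\cup J_q .$$

With $q=1$, universality fails on a window of $C\log n$ eigenvalues. For $C\sqrt{n\log n}\le k\le n/5$, a single norm destroys it at all labels with $m(i)\ge2k$. No convex ensemble does substantially worse.

**Theorem 2.** *For every convex ensemble and every integer $L\ge L_0$, the bound*
$$\mathcal D_k(i)\le(\log L)^C\,(k/L)^{\alpha},\qquad 1\le k\le L, \tag{1.4}$$
*holds*

*(i) at every label with $m(i)\ge e^L$;*

*(ii) at all but $CL^2\log n$ labels, provided $L\ge\log n$.*

In particular, the sine-law for spacings holds at every label whose distance from both ends diverges, however slowly. For a suitable $C'$, we have $\mathcal D_k(i)\to0$ at all bulk labels if $k\le\log n/(\log\log n)^{C'}$, and at all but $o(n)$ labels if $k\le\sqrt n/(\log n)^{C'}$. The theorems also match between these scales. For $C\log n\le k\le\sqrt n$, the largest possible number of labels with $\mathcal D_k(i)\ge c$ lies between $ck^2/\log n$ and $k^2(\log n)^{C'}$.

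For fixed $k$ the rate in the bulk is only a power of $1/\log n$. This cannot be avoided.

**Theorem 3.** *For large $n$ and any label with $m(i)\ge n/4$, there is an invariant gauge whose ensembles (1.1) satisfy*
$$\mathcal D_1(i)\ \ge\ \Big|\,\mathbb E\,\frac{x_i-x_{i-1}}{x_{i+1}-x_{i-1}}-\frac12\Big|\ \ge\ \frac1{\log n\,(\log\log n)^{C}} .$$

Section 2 derives a loop equation for the mean eigenvalues and constructs the norms of Theorem 1. Section 3 proves Theorems 2 and 3.

Several tools are borrowed. Log-concavity of ordered eigenvalues is exploited in [4,5,12], and local use of the quadratic loop equation appears in [14]. The reduction of gap universality to Hölder regularity is due to [5]. Dyson Brownian motions with common noise are used in [15], stationary couplings for convex interactions in [16], and the hole-filling argument is Widman's [17]. The logarithm in Theorems 1 and 3 has the same origin as the logarithmic singularity of the density for $V=|x|$, see [7].

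## 2 The mesoscopic limit: non-universality

The eigenvalues of an invariant log-concave ensemble have density proportional to
$$e^{-U(x)}=e^{-F(x)}\prod_{j<l}(x_l-x_j)^\beta,\qquad x_1<\dots<x_n, \tag{2.1}$$
with $F$ convex and symmetric. Until Appendix B we assume that $F$ is finite and that $\nabla F$ grows at most linearly. The function $U$ is convex. Convexity and symmetry of $F$ also give
$$\partial_1F\le\dots\le\partial_nF\qquad\text{almost everywhere on the ordered sector.} \tag{2.2}$$

We use three standard facts [13,19].

- Linear images of log-concave laws are log-concave (Prékopa).
- For a density $e^{-U}$ with $\nabla^2U>0$ on a convex domain, $\mathrm{Var}\,f\le\mathbb E\langle\nabla f,(\nabla^2U)^{-1}\nabla f\rangle$ (Brascamp–Lieb).
- A real log-concave variable $X$ has density at most $1/\mathrm{sd}\,X$, and $\mathbb P(|X-\mathbb EX|>t\,\mathrm{sd}\,X)\le e^{1-t}$.

### 2.1 The loop equation for the mean eigenvalues

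Let $\gamma_j=\mathbb Ex_j$.

**Lemma 1.** *Let $D=x_l-x_j$ and $p=l-j\ge1$. Then*
$$1\le\mathbb ED\cdot\mathbb ED^{-1}\le1+\tfrac1p,\qquad \mathbb P\big(D/\mathbb ED\notin[\tfrac12,2]\big)\le2e^{-cp},$$
*and $\mathbb E(D/\mathbb ED)^s\le C_s$ for $s\ge-p-\frac12$.*

*Proof.* For $j<r<l$ the function $(x_r-x_j)(x_l-x_r)/D$ is concave. Hence (2.1) divided by $D^{\beta p}$ is log-concave, and $D$ has density $t^{\beta p}$ times a log-concave function.

This density exceeds the Gamma density of shape $\beta p+1$ and equal mean on an interval only. From any convex $\varphi$ subtract the affine function that agrees with it at the endpoints of that interval. This shows that $\mathbb E\varphi(D)$ is at most its Gamma value. Powers and exponentials give the upper bounds, and Jensen's inequality gives the lower one. ∎

In particular $|\mathbb E\log D-\log\mathbb ED|\le\log2$. By Jensen's inequality, the mean of a fixed monomial in differences, with exponents of either sign, is at least $c$ times its value at $\gamma$. Hölder's inequality gives the reverse bound when the denominator consists of two differences, each spanning at least two gaps.

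For an interval $I$ of labels and $j\in I$, put
$$h^I_j(x)=\frac1\beta\,\partial_jF-\sum_{l\notin I}\frac1{x_j-x_l},\qquad f^I_j=\mathbb Eh^I_j .$$
By (2.2), *both are nondecreasing in $j$*. We omit $I$ when it contains all labels. Integration by parts and Lemma 1 give
$$f^I_j=\sum_{l\in I,\ l\ne j}\frac{1+e_{jl}}{\gamma_j-\gamma_l},\qquad 0\le e_{jl}=e_{lj}\le\frac1{|j-l|}. \tag{2.3}$$

Let $G_I(z)=\sum_{j\in I}(z-\gamma_j)^{-1}$ and $b_I=-\mathrm{Im}\,G_I$. Symmetrization gives
$$2\sum_j \frac{f^I_j}{z-\gamma_j}=\sum_{j\neq l}\frac{1+e_{jl}}{(z-\gamma_j)(z-\gamma_l)}.$$
For $|I|\ge2$ the row sums of $(e_{jl})$ are at most $C\log|I|$. So for real $t$ and $\eta=\mathrm{Im}\,z>0$ we obtain the loop equation
$$\big(G_I(z)-t\big)^2=t^2+2\sum_{j\in I}\frac{f^I_j-t}{z-\gamma_j}+O\Big(\frac{b_I(z)\log|I|}{\eta}\Big). \tag{2.4}$$

When working near one label we call it $0$, translate so that $\gamma_0=0$, and write
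$$I_R=[-R,R],\qquad d_R=\gamma_R-\gamma_{-R},\qquad \rho_R=R/d_R,\qquad\kappa_R=f_R-f_{-R}.$$
Thus $\rho_R$ measures the local density and $\kappa_R$ the variation of the external force.

**Lemma 2.** *Suppose that $R\ge1$ and that $I=I_{2R}$ consists of labels. Then*

*(a) $\sum_{j\in I}|f^I_j|\le CR\rho_R$, and $|f^I_j|\le C\rho_R$ for $|j|\le R$;*

*(b) $\gamma_l-\gamma_j\ge c\,(l-j)^2d_R/R^2$ for $j<l$ in $I$;*

*(c) $\kappa_R\le C\rho_R$ and $\sum_{l\notin I}\gamma_l^{-2}\le C\rho_R/d_R$, and $f^I_r-f^I_{-r}\le\kappa_r+C\rho_Rd_r/d_R$ for $r\le R$.*

*Proof.* With all indices in $I$, consider the pressure
$$P_j=\sum_{l>j}f^I_l=\sum_{r\le j<l}\frac{1+e_{rl}}{\gamma_l-\gamma_r}.$$
It is concave in $j$ and vanishes at $-2R-1$ and $2R$. If $P_*$ is its maximum, then $P_j\ge P_*/4$ for $-R\le j<R$. Since
$$\sum_jP_j(\gamma_{j+1}-\gamma_j)=\sum_{r<l}(1+e_{rl})\le|I|^2,$$
we get $P_*\le CR\rho_R$. Now (a) follows from $\sum|f^I_j|=2P_*$ and monotonicity. The pressure midway between $j$ and $l$ is at least $(l-j)^2/4(\gamma_l-\gamma_j)$, which gives (b).

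By (b), $|\gamma_l-\gamma_j|\asymp|\gamma_l|$ for $l\notin I$ and $|j|\le R$. Therefore
$$f^I_r-f^I_{-r}-\kappa_r=\sum_{l\notin I}\mathbb E\frac{x_r-x_{-r}}{(x_l-x_r)(x_l-x_{-r})}\asymp d_r\sum_{l\notin I}\gamma_l^{-2}.$$
Taking first $r=R$ and using (a) proves (c). ∎

**Lemma 3.** *Let $E\in\mathbb R$ and $I=I'\cup I''$ with $|I|\ge2$. If $|f^I_j|\le A$ on $I'$ and $\sum_{I''}|f^I_j|/|E-\gamma_j|\le A$, then at most $C_A\log|I|$ of the $\gamma_j$, $j\in I$, lie in $[E-1,E+1]$.*

*Proof.* Let $b_*=\sup_{\eta\ge1}b_I(E+\mathrm i\eta)$. At most $2tb_*$ of the points lie within distance $t\ge1$ of $E$. Summing dyadically,
$$\sum_I|E+\mathrm i-\gamma_j|^{-1}\le Cb_*\log|I|+1.$$
Equation (2.4) with $t=0$ now gives $b_*^2\le C_A(b_*\log|I|+1)$. ∎

### 2.2 Norms that freeze fluctuations

We prove Theorem 1. Its hypothesis forces $k\ge c_0^{-1}\log n$.

The Ky Fan sums $T_j(M)=\sum_{l>j}x_l$ are convex and positively homogeneous in $M$. Let $j_0<j_1<j_2<j_3$ be the cut points of the three blocks in $J_w$, so that $S_p=T_{j_{p-1}}-T_{j_p}$. For a parameter $a_w\in[0,1]$ put
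$$X_w=(Z_w-a_w)(S_3-S_1)=-(1-a_w)T_{j_0}+(2-a_w)T_{j_1}-(1+a_w)T_{j_2}+a_wT_{j_3}. \tag{2.5}$$
The function $\Phi_w=|X_w|+2\sum_pT_{j_p}$ is the maximum of two nonnegative combinations of Ky Fan sums. Hence
$$\|M\|=\mathrm{Tr}\,|M|+\sum_{w=1}^q\big(\Phi_w(M)+\Phi_w(-M)\big) \tag{2.6}$$
is an invariant norm. Since $Z_w$ is scale invariant, we may work with $e^{-\|M\|}$.

*Choice of the parameters.* The probability that $X_w>0$ depends continuously on $(a_1,\dots,a_q)$. It equals $1$ when $a_w=0$ and $0$ when $a_w=1$. By the Poincaré–Miranda theorem, the parameters can be chosen so that every $X_w$ has median $0$.

*The variables $X_w$ are of order one.* On the ordered sector $X_w$ is linear and $\|M\|-|X_w|$ is convex. So $X_w$ has a density $p(t)=e^{-|t|-\psi(t)}$ with $\psi$ convex. On at least one side of the origin, $p(t)\le p(0)e^{-|t|}$. That side has mass $\frac12$, so $p(0)\ge\frac12$. Thus $\mathrm{sd}\,X_w\le2$ and $\mathbb EX_w^4\le C$.

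*The blocks are not compressed.* All partial derivatives of (2.6) in the eigenvalues are bounded by $Cq$. Apply Lemma 3 to $qx$, with $I=I'$ the set of all labels. An interval of length $d$ then contains at most $C(1+qd)\log n$ of the $\gamma_j$.

Let $D_0$ be the distance between the two eigenvalues adjacent to the middle block. For small $c_0$ we get $\mathbb ED_0\ge ck/(q\log n)$. Since $S_3-S_1\ge\ell D_0$, Lemma 1 gives
$$\|Z_w-a_w\|_{L^2}\le\|X_w\|_{L^4}\,\|(\ell D_0)^{-1}\|_{L^4}\le Cq\log n/k^2 .$$

*The distance to the Gaussian ensemble.* Call a given label of $J_w$ zero. Take any coupling in (1.2), absorb $\sigma$ into $x$, and let $\Sigma$ be the random sum there. Write $Z_w=A/T$, where $A=\ell(S_2-S_1)$ and $T=\ell(S_3-S_1)$ are sums of $\ell^2$ differences each. Primes denote the same quantities for $y$.

By Lemmas 1 and 2(b), both spectra satisfy $x_k-x_{-k}\le CD_0$ outside an event of probability $Ce^{-ck}$. This condition is scale invariant, so the bound holds in all three ensembles. When the condition holds, the inequality $|s-t|\le\max(s,t)|\log(s/t)|$ gives
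$$|Z_w-Z'_w|\le\frac{|A-A'|+|T-T'|}{\max(T,T')}\le\frac{C\sqrt\Sigma}{k}.$$
Together with (1.3), this yields
$$\frac ck-\frac{Cq\log n}{k^2}\le\frac{C\,\mathcal D_k}{k}+Ce^{-ck}.$$
For small $c_0$ it follows that $\mathcal D_k\ge c$. ∎

## 3 The microscopic limit: universality

Put $N=L^2$ and $\Lambda=\log N$. We call the label $0$ *$L$-regular* if $I_{2N}$ consists of labels and
$$\kappa_R\le C_0\,\rho_N\,R/N\qquad\text{for }L\le R\le N, \tag{3.1}$$
where $C_0$ is a sufficiently large absolute constant. We first show that the labels in Theorem 2 are regular. We then show that any two ensembles agree near regular labels.

### 3.1 Regular labels

**Lemma 4.** *Suppose that $m\ge2$, that $I_m$ consists of labels, and that $\log m\le R\le m$. Then $\rho_R\ge c\rho_m$. If also $R\le m/2$, then*
$$\kappa_R\le C\rho_R/\log(m/R). \tag{3.2}$$

*Proof.* The first claim is trivial for $R>m/2$, so assume $R\le m/2$. Lemma 2(c) gives $b_I(\mathrm id_R)\le C\rho_R$ for every interval $I\subset I_m$. The real part of (2.4) then yields
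$$2\sum_{j\in I}\frac{(f^I_j-t)\gamma_j}{\gamma_j^2+d_R^2}\le t^2+C\rho_R^2 . \tag{3.3}$$

Slide $I$ from $[-m,0]$ to $[0,m]$. Then $f^I_0$ changes from positive to negative. For two successive positions, some convex combination $\tilde f$ of the vectors $f^I$, extended by zero, has $\tilde f_0=0$. Monotonicity gives $\tilde f_j\gamma_j\ge0$ for all $j$, and (2.3) gives $2\sum\tilde f_j\gamma_j\ge m^2$. The same combination of (3.3), with $t=0$, therefore implies $m^2/2d_m^2\le C\rho_R^2$. This is the first claim.

Next let $H=\lfloor m/2\rfloor$, $I=I_{2H}$, $t=f^I_0$ and $R\le r\le H$. We have $|t|\le C\rho_H\le C\rho_r$. All terms on the left of (3.3) are now nonnegative, and $|\gamma_{\pm j}|\asymp d_j$ for $j\le H$ by Lemma 2(b). Use (3.3) with $r$ in place of $R$ and pair $j$ with $-j$. This gives
$$\kappa_R\sum_{j=r}^H\frac{\rho_j}{j}\le C\rho_r^2 .$$
Choose $r\in[R,H]$ to minimize $\tau=\rho_r/\log(2H/r)$. If $r>H/2$, then $\kappa_R\le\kappa_r\le C\tau$ by Lemma 2(c). Otherwise the sum is at least $c\tau\log^2(2H/r)$, and again $\kappa_R\le C\tau$. This proves (3.2). ∎

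We apply the lemma in three situations.

*Labels with $m(i)\ge e^L$.* Taking $m=\lceil e^L\rceil$ gives $\kappa_R\le\kappa_N\le C\rho_N/L$, which implies (3.1).

*The centre of the Gaussian ensemble, when $2N\le n$.* Here $f_j$ is proportional to $\gamma_j$. So $\kappa_R=\kappa_Nd_R/d_N\le C\rho_NR/N$ by Lemmas 2(c) and 4.

*Most labels, when $L\ge\log n$.* For each dyadic $H\ge2N$, cover the labels with $4H\le m(i)<8H$ by boundedly many intervals of radius $H$ centred at such labels. Call one centre $0$, and let $\nu$ put mass $f_{j+1}-f_j$ at $j+\frac12$ for $-2H\le j<2H$. For $|i|\le H$, Lemmas 2(c) and 4 give
$$\nu(\mathbb R)=\kappa_{2H}\le C\rho_{2H}\le C\rho_H(i)\le C\rho_N(i),$$
where the argument indicates the centre. If $i$ is not regular, then $\nu([i-R,i+R])>c\,\nu(\mathbb R)R/N$ for some $R$. By the weak Hardy–Littlewood inequality there are at most $CN$ such $i$. Summing over $H$, and adding the labels with $m(i)<16N$, leaves at most $CL^2\log n$ exceptions.

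### 3.2 Rigidity near a regular label

Put $K=\lceil\Lambda^5\rceil$ and $N_1=2\lfloor N/K^2\rfloor$.

**Proposition 5.** *Let $0$ be $L$-regular, with $L\ge L_0$. There is a constant $\rho\in[c\rho_N,C\Lambda^2\rho_N]$ such that, after replacing $x$ by $\rho x$,*
$$\mathbb P\big(|x_j-x_0-j|\le K(1+j^2/N)\text{ for all }|j|\le N_1\big)\ge1-L^{-100}, \tag{3.4}$$
$$\gamma_{j+1}-\gamma_j\ge c/K\qquad\text{for }|j|\le5L, \tag{3.5}$$
$$f^{I_{N_1}}_{2L}-f^{I_{N_1}}_{-2L}\le CK^2/L. \tag{3.6}$$

*Proof.* First scale so that $\rho_N=1$, and let $I=I_{2N}$.

*Rough bounds.* Lemma 4, centred at $j$, gives
$$\gamma_l-\gamma_j\le C(l-j+\Lambda)\qquad\text{for }-N/2\le j<l\le N/2. \tag{3.7}$$
By Lemma 2(b), $|\gamma_{\pm N}|\ge2c_1N$ for some absolute $c_1>0$. By Lemmas 2(a) and 3, every unit interval in $[-c_1N,c_1N]$ contains at most $C\Lambda$ of the $\gamma_j$. Hence
$$|j|\le C\Lambda\,|\mathrm i-\gamma_j|\quad(j\in I),\qquad\sum_{j\in I}|z-\gamma_j|^{-1}\le C\Lambda^2. \tag{3.8}$$
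Here and below $|\mathrm{Re}\,z|\le c_1N/2$ and $\eta\ge1$.

*The resolvent.* Let $g_j=f^I_j-f^I_0$ and $A(z)=\sum_Ig_j/(z-\gamma_j)$. Condition (3.1) and Lemmas 2 and 4 give $|g_j|\le C(|j|+L)/N$ for $|j|\le N$, and $\sum_I|g_j|\le CN$.

In $A(z)-A(\mathrm i)$, the terms with $|j|\le L$ contribute $O(\Lambda^2L/N)$. Write the other terms as $g_j(\mathrm i-z)/[(z-\gamma_j)(\mathrm i-\gamma_j)]$. By (3.8), those with $L<|j|\le N$ contribute $O(\Lambda^3|z|/N)$, and those with $|j|>N$ contribute $O(|z|/N)$.

Compare (2.4), with $t=f^I_0$, at $z$ and at $\mathrm iL$. Since $1/L\le|z|/N+1/\eta$,
$$\big|(G_I(z)-t)^2-(G_I(\mathrm iL)-t)^2\big|\le C\Lambda^3\big(|z|/N+1/\eta\big).$$
Define $\pi\rho=b_I(\mathrm iL)$. Then $c\le\rho\le C\Lambda^2$ by (3.7) and (3.8). The sum $G_I(z)+G_I(\mathrm iL)-2t$ has imaginary part below $-\pi\rho$, so the same bound holds for $|G_I(z)-G_I(\mathrm iL)|$.

*The means.* For $|j|\le N_1$, integrate this difference from $\mathrm i$ to $\gamma_j+\mathrm i$ along three sides of a rectangle reaching height $1+|\gamma_j|$. The imaginary part reads
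$$\sum_{l\in I}\big[\arctan(\gamma_j-\gamma_l)+\arctan\gamma_l\big]=\pi\rho\gamma_j+O\big(\Lambda^4(1+\gamma_j^2/N)\big).$$
Replacing each arctangent by $\frac\pi2$ times its sign turns the left side into $\pi j$, at a cost $O(\Lambda^2)$ by (3.8). Thus, using (3.7),
$$|\rho\gamma_j-j|\le C\Lambda^4(1+j^2/N). \tag{3.9}$$
Now (3.5) follows from Lemma 2(b), centred at $j$ with $R=50K$. The bound (3.6) follows from (3.1) and Lemma 2(c) with $R=N_1/2$.

*The fluctuations.* We have $\langle v,\nabla^2U\,v\rangle\ge\sum_{j<l}(v_j-v_l)^2/(x_j-x_l)^2$. Let $J,J'$ be the halves of an interval of $2^p$ labels in $[-N/2,N/2]$, and let $\bar x_J$ denote an average. Apply Brascamp–Lieb and Cauchy–Schwarz, after smoothing $F$ and adding $\epsilon|x|^2$ with $\epsilon\to0$. With Lemma 1 and (3.7), this gives
$$\mathrm{Var}(\bar x_{J'}-\bar x_J)\le|J|^{-4}\sum_{j\in J,\,l\in J'}\mathbb E(x_l-x_j)^2\le C(1+2^{-p}\Lambda)^2 .$$
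Telescoping over nested dyadic intervals gives $\mathrm{sd}(x_j-x_0)\le C\Lambda$. The exponential tail bound, $\rho\le C\Lambda^2$ and (3.9) now imply (3.4). ∎

### 3.3 Comparison of two ensembles

Let $x,y$ be two systems of the form (2.1), possibly of different sizes. Suppose that both are $L$-regular at $0$, are scaled as in Proposition 5, and have smooth $F$ with Lipschitz gradient. Put $u=x-y$ and
$$B_{jl}=\frac1{(x_j-x_l)(y_j-y_l)},\qquad t_{jl}=B_{jl}(u_j-u_l)=\frac1{y_j-y_l}-\frac1{x_j-x_l},\qquad Q_{jl}=t_{jl}(u_j-u_l).$$
With $r=(x_l-x_j)/(y_l-y_j)$ we have $Q_{jl}=r+r^{-1}-2\ge\log^2r$. It therefore suffices to bound $\sum Q_{jl}$.

*The coupling.* For $\beta\ge1$ and Lipschitz $\nabla F$, the Dyson equation $dx=\sqrt2\,dW-\nabla U\,dt$ has a unique strong solution, which preserves (2.1); see [18,5]. Run both systems in equilibrium, with the same Brownian motion at equal labels. Then $u$ is absolutely continuous in time.

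Average the joint law over $[0,T]$ and take a weak limit point as $T\to\infty$. Let $\Psi$ be any bounded $C^1$ function of $(u_j)_{|j|\le N_1}$ with bounded gradient. The limiting coupling satisfies
$$\mathbb E\sum_j\partial_j\Psi(u)\Big(\sum_{l\in I_{N_1},\,l\ne j}t_{jl}+h_j(x)-h'_j(y)\Big)=0, \tag{3.10}$$
where $h,h'$ are the functions $h^{I_{N_1}}$ of the two systems. Indeed, the time average of the left side is $O(1/T)$. The integrand is continuous, and it is uniformly integrable because the marginals are fixed.

Let $\Omega$ be the event that both systems obey the bounds in (3.4). Define
$$\mathcal E(R)=\mathbb E\Big[1_\Omega\sum_{-R\le j<l\le R}Q_{jl}\Big]\quad(R\le L),\qquad\mathcal E(R)=\mathcal E(L)\quad(R>L).$$
Set $\omega_{jl}=|x_j-x_l|^{-1}+|y_j-y_l|^{-1}$. From the definitions, Lemma 1 and (3.5),
$$|t_{jl}|\le\omega_{jl}\min(1,Q_{jl}^{1/2}),\qquad\|\omega_{jl}\|_{L^{3/2}}\le CK\quad(|j|\le4L). \tag{3.11}$$

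*The test function.* Fix an integer $R\in[L^{2/3},L]$, and $L'\in\{L,4L\}$ with $L'\ge4R$. Let $\phi_j=\min(1,(2-|j|/R)_+)$. Let $v=u-\bar u$, where $\bar u$ is the $\phi$-weighted mean of $u$. On $\Omega$ we have $|v_j|\le20K$ for $|j|\le2L$.

Take $\Psi=\chi(\frac12\sum\phi_jv_j^2)$, where $0\le\chi'\le1$, $\chi'=1$ up to $600RK^2$, and $\chi'=0$ beyond twice this value. Then
$$\sum_j\partial_j\Psi=0,\qquad\sum_j|\partial_j\Psi|\le CRK,\qquad\partial_j\Psi=\phi_jv_j\ \text{ on }\Omega .$$

Three parts of (3.10) are $O(K^3R/L)$.

1. The terms with $h,h'$. They are monotone in $j$ and $\nabla\Psi$ has sum zero, so (3.6) applies.
2. The terms $t_{jl}$ outside $\Omega$. This follows from (3.4), (3.11) and Hölder's inequality.
3. The terms with $|l|>L'$ on $\Omega$. We may subtract $t_{0l}$, and
$$t_{jl}-t_{0l}=\frac{x_j-x_0}{(x_l-x_j)(x_l-x_0)}-\frac{y_j-y_0}{(y_l-y_j)(y_l-y_0)}.$$
Each fraction equals $\frac{j}{l(l-j)}+O\big(\frac K{l^2}+\frac{KR}{N|l|}\big)$, and these errors sum over $l$ to $O(K^2/L)$.

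Symmetrize the remaining terms, naming each pair so that $|j|\le|l|$. Since $\phi_jv_j-\phi_lv_l=\phi_l(u_j-u_l)+(\phi_j-\phi_l)v_j$, we find
$$\mathcal E(R)\le\mathbb E\Big[1_\Omega\sum|t_{jl}|\,(\phi_j-\phi_l)\,|v_j|\Big]+CK^3R/L. \tag{3.12}$$
The sum runs over $|j|\le2R$ and $\max(|j|,R)<|l|\le L'$.

Call a pair *near* if $|j-l|\le100K$. There are at most $CRK$ near pairs, and for them $(\phi_j-\phi_l)|v_j|\le CK^2/R$ on $\Omega$. All other pairs satisfy $B_{jl}\le4/(j-l)^2$ on $\Omega$.

*The largest scale.* Take $R=L$ and $L'=4L$. Near pairs contribute at most $CK^4$, by (3.11). The others contribute at most $CK^2\Lambda$, since $|u_j-u_l|\le CK$. So
$$\mathcal E(L)\le CK^4. \tag{3.13}$$

*Smaller scales.* Take $R\le L/4$ and $L'=L$. For near pairs use $|t_{jl}|\le\omega_{jl}Q_{jl}^{1/3}$ and Hölder's inequality. They contribute at most $CK^4R^{-1/3}\mathcal E(3R)^{1/3}$.

Group the other pairs by $2^{p-1}R<|l|\le2^pR$, $p\ge1$. On $\Omega$, each group satisfies $\sum_lB_{jl}(\phi_j-\phi_l)^2\le C2^{-p}/R$ for every $j$. Also on $\Omega$,
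$$\frac1R\sum_{|j|\le2R}v_j^2\le\frac C{R^2}\sum_{j,l\in I_{2R}}(u_j-u_l)^2\le C\sum_{j<l\text{ in }I_{2R}}Q_{jl}.$$
None of the pairs in (3.12) lies in $I_R$. So Cauchy–Schwarz gives
$$\mathcal E(R)\le C\mathcal E(2R)^{1/2}\sum_{p\ge1}2^{-p/2}\big(\mathcal E(2^pR)-\mathcal E(R)\big)^{1/2}+CK^4\Big(\frac{\mathcal E(3R)}R\Big)^{1/3}+\frac{CK^3R}L. \tag{3.14}$$

*Decay.* Choose $a\in(0,\frac12)$ so small that $C2^{a/2}\sum_p2^{-p/2}(2^{ap}-1)^{1/2}\le\frac12$. Put $k'=\max(k,\lceil L^{2/3}\rceil)$, and let $R$ maximize $R^{-a}\mathcal E(R)$ over the integers in $[k',L]$. Then $\mathcal E(sR)\le s^a\mathcal E(R)$ for all integers $s\ge1$.

If $R\le L/4$, the first term on the right of (3.14) is at most $\frac12\mathcal E(R)$. Therefore
$$\mathcal E(R)\le C\big(K^6R^{-1/2}+K^3R/L\big)\le CK^6R/L.$$
If $R>L/4$, the last bound follows from (3.13). In both cases,
$$\mathcal E(k)\le(k'/R)^a\mathcal E(R)\le CK^6(k'/L)^a\le CK^6(k/L)^{a/3}.$$

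By Lemma 1, (3.5) and (3.9), each $\log^2r$ has $L^2$ norm at most $C\Lambda^2$. So the complement of $\Omega$ contributes at most $L^{-1}$ to (1.2). Taking $y$ Gaussian proves (1.4) at every regular label. With Section 3.1 and the reductions of Appendix B, this proves Theorem 2. ∎

### 3.4 Finite-size corrections

We prove Theorem 3. Take the blocks $\{i-1\},\{i\},\{i+1\}$ and $a_w=\frac12$ in (2.5). Then $X=(Z-\frac12)D$ with $D=x_{i+1}-x_{i-1}$. For $0\le t\le1$,
$$\|M\|_t=10\,\mathrm{Tr}|M|+2\sum_pT_{j_p}-tX$$
is an invariant gauge with bounded partial derivatives in the eigenvalues. Indeed, the coefficients of the Ky Fan sums are nonnegative and add up to $8$. In the ensemble $e^{-\|M\|_t}$,
$$\frac d{dt}\mathbb EZ=\mathrm{Cov}(Z,X)\ge\frac{(\mathbb E|Z-\frac12|)^2}{\mathbb ED^{-1}}-\big|\mathbb EZ-\tfrac12\big|\,\mathbb ED .$$
At the centre of the Gaussian ensemble, $\mathbb EZ=\frac12$ by symmetry and $\mathbb E|Z-\frac12|\ge c$ by (1.3). Theorem 2(i) transfers both statements to our ensembles up to $o(1)$, uniformly in $t$. By Lemma 1, the derivative is at least $c\,\mathbb ED$.

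Let $L=\lfloor\log m(i)\rfloor$. Lemma 3 gives $\rho_N\le C\log n$, so (3.5) yields $\mathbb ED\ge c/(K\Lambda^2\log n)$. After integration over $t$, the stated lower bound on $|\mathbb EZ-\frac12|$ holds for $t=0$ or for $t=1$. Finally, $Z$ is a scale invariant, $1$-Lipschitz function of the logarithms of the two gaps, so $|\mathbb EZ-\frac12|\le\mathcal D_1(i)$. ∎

## 4 Conclusions

The sine-law for spacings holds for every invariant norm, at every label far from the edges. Non-universality, which is macroscopic in [1], can reach windows of about $\sqrt n$ eigenvalues throughout the bulk and of about $\log n$ eigenvalues at a chosen label. Up to logarithmic factors it reaches no further.

We have not determined these factors, nor the optimal exponent in the rate for fixed $k$, which lies between $\alpha$ and $1$. Our results concern fixed labels rather than fixed energies, and they do not cover non-convex potentials.

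## Appendix A. Fluctuations in the Gaussian ensemble

We prove (1.3), with $F=|y|^2/2$. Condition on the eigenvalues outside the middle block. Let $y_-,y_+$ be the two adjacent to it, and let $D_0=y_+-y_-$. Put
$$v_j=(y_j-y_-)(y_+-y_j)/D_0$$
in the middle block and $v_j=0$ elsewhere. This is a $1$-Lipschitz function of $y_j$. For $Y=\mathrm{div}\,v-v\cdot\nabla U$, two integrations by parts give
$$\mathbb EY^2=\mathbb E\Big[\sum_j(\partial_jv_j)^2+\sum_jv_j^2+\beta\sum_{j<l}\frac{(v_j-v_l)^2}{(y_j-y_l)^2}\Big].$$
The first sum is at most $k$. The mean of the second is at most $Ckd_k^2\le Ck^2$, because $d_k/\beta=\kappa_k\le Ck/d_k$. In the third, pairs within $I_{2k}$ contribute at most $Ck^2$. The other pairs contribute at most $Ckd_k^2\sum_{|l|>2k}\gamma_l^{-2}\le Ck^2$, by Lemma 2(c). Consequently
$$\mathbb E\frac{\sum_jv_j}{S_3-S_1}=\mathbb E[v\cdot\nabla Z]=-\mathbb E[(Z-\mathbb EZ)Y]\le Ck\,\mathrm{sd}\,Z .$$

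For the lower bound, note that $D_0(S_3-S_1)\le\ell(y_k-y_{-k})^2$. At least $c\ell$ labels of the middle block are at distance at least $\ell/4$ from the labels of both $y_-$ and $y_+$. Each contributes at least $c/\ell$ to the left side, by Lemma 2(b) and the remark after Lemma 1. The left side is therefore at least $c$, which proves (1.3).

## Appendix B. Hard constraints via smooth weights

An invariant log-concave probability density has a version $e^{-\Phi}$ with $\Phi$ convex and lower semicontinuous. Integrability gives $F(x)=\Phi(\mathrm{diag}\,x)\ge a|x|-b$ for some $a>0$ and $b$.

For $p\ge a$, take $\inf_{x'}(F(x')+p|x-x'|)$ and convolve it with a smooth radial kernel of width $p^{-2}$. The resulting functions are convex, symmetric and smooth, with bounded first and second derivatives. They converge pointwise to $F$, and for large $p$ they exceed $a|x|-b-1$.

By dominated convergence, the joint laws of the logarithms of the differences converge in the quadratic Wasserstein distance. Hence $\mathcal D_k(i)$ converges. The exceptional set in Theorem 2(ii) is constant along a subsequence. So Theorem 2 holds for every invariant log-concave density, including $\mathcal P_\theta$.

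Under $\mathcal P_\theta$ the variable $\|M\|^{\dim}$ is uniform on $[0,1]$, where $\dim\ge n^2/2$ is the real dimension of the matrix space. Replacing $M$ by $M/\|M\|$ therefore changes $\mathcal D_k(i)$ by at most $Ck/n^2$. This is absorbed in (1.4), which gives Theorem 2 for $\mathcal P_\delta$.
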